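# A Sharp Precision Lower Bound for Zeroth-Order Variance Reduction in Constrained Finite-Sum Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many bits a gradient estimator needs in order to remove the variance of Gaussian finite differences in constrained optimization. The Frank-Wolfe method of Ye et al. (2025) removes this variance with a recursively updated vector in $\mathbb R^d$, and it reaches accuracy $\varepsilon$ with $\mathcal O(1/\varepsilon)$ queries. We consider methods that probe along at most $d/4$ fresh Gaussian directions per iteration and store their estimator in $M$ bits. The iterates and all arithmetic may be exact. Even for $n$ linear components on a box of diameter $R$, every such method needs
$$\Omega\big(nd\,2^{-\mathcal O(M/d)}\,\|\nabla f(x^*)\|^2R^2/\varepsilon^2\big)$$
queries. Hence no fixed precision beats the rate $\varepsilon^{-2}$, although the oracle is noiseless. We match a refined form of the bound up to constants for $M\le 6d$, and we identify the constant in the exponent. On linear objectives, a complexity of $\varepsilon^{-a}$ costs $\big(\frac{2-a}{4}+\mathcal O(\frac1d)\big)\log_2\frac1\varepsilon$ bits per coordinate.

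## 1. Introduction

We study the problem
$$\min_{x\in\mathcal X} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where $\mathcal X\subset\mathbb R^d$ is convex and compact, and only values of the smooth functions $f_i$ are available.

A common approach estimates the gradient from differences along a few Gaussian directions. The variance of this estimate is proportional to $\|\nabla f(x)\|^2$. Without constraints, it vanishes at the solution. With constraints, $\nabla f(x^*)$ is generally nonzero and the variance persists.

Ye et al. (2025) identify this effect as a main obstacle for zeroth-order Frank-Wolfe methods. They overcome it by maintaining a gradient estimator $g_t\in\mathbb R^d$. For convex objectives, their method needs $\mathcal O(nd\log\frac1\varepsilon+d\sqrt n\,\widehat LR^2/\varepsilon)$ queries, with as little as one direction per iteration.

The estimator has a cost of its own, since saving memory is a major reason to use zeroth-order methods (Malladi et al. 2023). We therefore ask whether the same guarantee is possible with a smaller estimator, or with one held in low precision.

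Two difficulties stand in the way of a lower bound. First, the oracle has no noise. A linear objective is determined by $d$ directions, and the statistical divergences used in standard arguments are infinite. Second, counting possible outputs does not help. A vertex of the box takes only $d$ bits to describe, and a vertex of the $\ell_1$-ball takes $\log_2(2d)$ bits.

We resolve both difficulties by showing that a finite estimator acts like noise. Once a noiseless measurement is compressed to $M$ bits, its Fisher information is at most $2^{\mathcal O(M/d)}$ times that of a noisy measurement, up to a constant.

### 1.1 Related Work

**Table 1.** Query complexities, with $G$ the gradient scale. The last four rows are specialized to linear components on a box and one direction per iteration. The notation $\tilde{\mathcal O}$ hides logarithms.

| Result | Oracle | Estimator | Queries |
|---|---|---|---|
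| Duchi et al. (2015) | stochastic, any directions | unlimited | $\Omega(dG^2R^2/\varepsilon^2)$ |
| Dorn et al. (2026) | exact, any directions | unlimited | $\Omega(d\min\{d,\sqrt{LR^2/\varepsilon}\})$ |
| Ye et al. (2025) | exact, Gaussian | $d$ reals | $\tilde{\mathcal O}(nd)$ |
| Theorem 1 ($\beta>4$, large $d$) | exact, Gaussian | $M$ bits | $\Omega\big(nd(1+\frac dM)2^{-\beta M/d}G^2R^2/\varepsilon^2\big)$ |
| Theorem 2 | exact, Gaussian | $M$ bits | $\mathcal O\big(\frac{nd}{4^{M/d}-1}G^2R^2/\varepsilon^2\big)+\tilde{\mathcal O}(nd)$ |
| Theorem 3 | exact, Gaussian | about $dB$ bits | $\tilde{\mathcal O}\big(nd^3(1+2^{-4B}G^2R^2/\varepsilon^2)\big)$ |

The estimator of Ye et al. (2025) combines SEGA (Hanzely et al. 2018) with PAGE (Li et al. 2021). Its analysis assumes exact real numbers.

Duchi et al. (2015) prove an $\varepsilon^{-2}$ lower bound for two-point methods by drawing a new random objective at every step. Steinhardt and Duchi (2015) and Mayekar and Tyagi (2020) obtain an additional factor of order $d/M$ under memory or communication limits, again from noisy observations. Barnes et al. (2020) derive such factors by bounding the trace of the Fisher information of quantized samples. We borrow their strategy, but their bounds require a regular statistical model, and ours is singular.

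For exact values, Zhang et al. (2026) and Dorn et al. (2026) give lower bounds that allow arbitrary directions and unlimited memory. Bounds of that kind cannot exceed $\mathcal O(nd)$ on linear components.

Sharan et al. (2019) show that essentially noiseless Gaussian regression with subquadratic memory needs $\Omega(d\log\log\frac1\varepsilon)$ samples. Woodworth and Srebro (2019) observe that convex optimization can need $\Omega(d\log\frac1\varepsilon)$ bits simply to represent the answer.

Our bound is polynomial in $1/\varepsilon$, uses no noise, and does not charge for the answer. To our knowledge, it is the first with these properties. Its Fourier estimate is related in spirit to the anti-concentration theorem of Chakrabarti and Regev (2012) for inner products of vectors drawn from large sets.

### 1.2 Contributions

- **A lower bound for every finite estimator.** We prove that persistent variance survives every update rule with a finite state (Theorem 1). The proof uses the sharp Hausdorff–Young inequality to bound Fisher information.
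- **Matching upper bounds.** For $M\le6d$, the optimal complexity is $\Theta(nd^2G^2R^2/(M\varepsilon^2))$ under the conditions of Corollary 1. At high precision, each additional bit per coordinate gains a factor of about $16$ (Corollary 2).
- **The room left by Ye et al. (2025).** A rounded version of their method needs about $\log_2\frac1\varepsilon$ bits per coordinate (Proposition 1). Any method in our model with the same guarantee needs about half as many.

## 2. Preliminary

### 2.1 Notation and Assumption

We write $[N]=\{1,\dots,N\}$, use $\|\cdot\|$ for the Euclidean norm, and let $x^*$ be a minimizer of (1). The constants $c,C$ are universal, while $c_r,C_r$ depend only on an integer $r$. All may change from line to line.

**Assumption 1.** The set $\mathcal X$ is convex and compact, with diameter at most $R$.

**Assumption 2.** On $\mathbb R^d$, the gradient $\nabla f$ is $L$-Lipschitz and each $\nabla f_i$ is $\widehat L$-Lipschitz, where $L\le\widehat L$.

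**Assumption 3.** The function $f$ is convex on $\mathbb R^d$, and $\|\nabla f(x^*)\|\le G$.

Thus $\Gamma:=G+LR$ bounds $\|\nabla f\|$ on $\mathcal X$. We assume $\varepsilon\le\Gamma R$, since otherwise every feasible point is $\varepsilon$-suboptimal. A *word* consists of $\ell:=\lceil C\log_2(2+d\Gamma R/\varepsilon)\rceil$ bits, for a sufficiently large constant $C$.

### 2.2 Zeroth-Order Gradient Estimate

The *quotient* of $f_i$ at a base point $x$ along a direction $u$ is
$$\frac{f_i(x+\mu u)-f_i(x-\mu u)}{2\mu}.$$
It lies within $\widehat L\mu\|u\|^2/2$ of $\langle u,\nabla f_i(x)\rangle$.

Each iteration of the method of Ye et al. (2025) first takes the Frank-Wolfe step
$$x_{t+1}=(1-\gamma_t)x_t+\gamma_t\arg\min_{s\in\mathcal X}\langle s,g_t\rangle,$$
and then draws a standard Gaussian matrix $U\in\mathbb R^{d\times b}$. With probability $p$, it sets
$$g_{t+1}=g_t+\frac{U(y-U^\top g_t)}{d+b+1},$$
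where $y$ lists the quotients of $f$ at $x_{t+1}$ along the columns of $U$. Otherwise it adds $U(y^+-y^-)/b$ to $g_t$, where $y^+$ and $y^-$ are minibatch quotients at $x_{t+1}$ and $x_t$.

### 2.3 Methods with a Finite Estimator

We keep this architecture and allow arbitrary update rules.

**Definition 1.** An *$(M,b)$-method* runs for a fixed number $T$ of iterations and has a buffer $Z_t\in[N]$, where $N=2^M$ and $Z_0=1$. All of its rules may depend on $t$ and on a random seed that is independent of the instance and of the directions. For each $t$, the seed determines a number $b_t\in[b]$, a nonempty set $\mathcal S_t\subseteq[n]$, and a positive number of base points. Iteration $t$ proceeds as follows.

1. The base points and $\mu$ are chosen as functions of $Z_0,\dots,Z_{t-1}$.
2. A fresh standard Gaussian matrix $U_t\in\mathbb R^{d\times b_t}$ is drawn. Quotients are computed for every $i\in\mathcal S_t$, every base point, and every column.
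3. The state $Z_t$ is a measurable, possibly randomized, function of $Z_{t-1}$, $U_t$, and the quotients.

The output $\hat x\in\mathcal X$ is any function of $Z_0,\dots,Z_T$. The query complexity $Q$ is the expected number of component evaluations.

Only the estimator is charged. The iterates can be exact, and so can all computation within an iteration. The method of Ye et al. (2025) fits the definition under any finite representation of $g_t$.

The restriction to quotients along fresh Gaussian directions is essential. A method that chooses coordinate directions solves linear instances on a box with $\mathcal O(nd)$ queries and a very small buffer.

## 3. Precision Limits of Zeroth-Order Variance Reduction

### 3.1 Hard Instance Development

Our components are linear, so they satisfy Assumption 2 for all $L$ and $\widehat L$:
$$f_i(x)=\langle(h,\theta_i),x\rangle,\qquad h\in\mathbb R^k,\qquad\theta_i\overset{\text{iid}}\sim\mathcal N\Big(0,\frac{n\sigma^2}{d}I_{d-k}\Big),\qquad\sigma=\frac G{50}.\tag{2}$$
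The two blocks play different roles.

- **The signal $h$** is small, but the method must learn its signs.
- **The vectors $\theta_i$** are large, and they enter every quotient. Their mean has norm of order $G$.

A method could subtract the second block if it knew that block accurately. It could also cancel the block across iterations if it remembered the directions accurately. Both strategies need bits, and the analysis shows that no other strategy avoids this cost.

### 3.2 Complexity Analysis

#### 3.2.1 Complexity Analysis for Convex Objective

**Theorem 1.** *Let $r\ge4$ be an integer and put $\beta_r=4(r+2)/(r-2)$. Let $d\ge4(r+2)$, $b\le d/r$, and $\varepsilon\le c_rGR$. Suppose that an $(M,b)$-method satisfies $\mathbb E f(\hat x)-f(x^*)\le\varepsilon$ for all linear $f_1,\dots,f_n$ with $\|\nabla f\|\le G$.*

*(a) If $\mathcal X$ is the box $[-\frac R{2\sqrt d},\frac R{2\sqrt d}]^d$, then*
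$$Q\ge c_r\,nd\Big(1+\frac d{M+b}\Big)2^{-\beta_rM/d}\,\frac{G^2R^2}{\varepsilon^2}.$$

*(b) If $\mathcal X$ is the $\ell_1$-ball of radius $R/2$, then*
$$Q\ge c_r\,n\,2^{-\beta_rM/d}\,\frac{G^2R^2}{\varepsilon^2}.$$

Taking $r=4$ covers all $b\le d/4$. As $r$ grows, $\beta_r$ decreases to $4$. The next two theorems show that the bound is sharp at low and at high precision.

**Theorem 2.** *Let Assumptions 1–3 hold and let $\min\{M,d\}\ge2\ell$. Some $(M,1)$-method achieves $\mathbb Ef(\hat x)-f(x^*)\le\varepsilon$ with*
$$Q=\mathcal O\Big(\frac{nd}{4^{M/d}-1}\cdot\frac{G^2R^2}{\varepsilon^2}+nd\Big(1+\frac dM\Big)\frac{LR^2}\varepsilon+nd\ell^3\Big).$$
*If $M\le6d$, the last term can be replaced by $n$.*

This method uses projections, which cost no function queries. When $G=0$, two words already give the rate $1/\varepsilon$. The obstruction in Theorem 1 is therefore caused by the nonzero gradient at the solution.

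**Theorem 3.** *Let Assumption 1 hold, let the components be linear with $\|\nabla f\|\le G$, and let $1\le B\le\log_2(GR/\varepsilon)$ be an integer. Some $(dB+4d+\ell,1)$-method achieves $\mathbb Ef(\hat x)-f(x^*)\le\varepsilon$ with*
$$Q=\mathcal O\Big(nd^3\ell^4\Big(1+16^{-B}\frac{G^2R^2}{\varepsilon^2}\Big)\Big).$$

These theorems yield two tight characterizations.

**Corollary 1.** *Let $d\ge\max\{24,2\ell\}$, $2\ell\le M\le6d$, $b\le\min\{M,d/4\}$, and $\varepsilon\le\min\{cGR,G^2/L\}$. On the box, the optimal complexity of $(M,b)$-methods under Assumptions 1–3 is*
$$\Theta\Big(\frac{nd^2G^2R^2}{M\varepsilon^2}\Big).$$

**Proof:** The lower bound is Theorem 1(a) with $r=4$. In Theorem 2, we have $4^{M/d}-1\ge M/d$ and $L/\varepsilon\le G^2/\varepsilon^2$. $\square$

**Corollary 2.** *Fix $n$, $d\ge24$, $G,R>0$, and $0<a<2$, and let $\mathcal X$ be either set in Theorem 1. Let $M_a(\varepsilon)$ be the least $M$ for which an $(M,1)$-method solves all linear instances with $\|\nabla f\|\le G$ to expected accuracy $\varepsilon$ with $Q\le\varepsilon^{-a}$. As $\varepsilon\to0$, the lower and upper limits of*
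$$\frac{M_a(\varepsilon)}{d\log_2(1/\varepsilon)}$$
*are both $\frac{2-a}4+\mathcal O(\frac1d)$.*

**Proof:** Take $r=\lfloor d/4\rfloor-2$, so that $\beta_r=4+\mathcal O(1/d)$. Theorem 1 gives $\beta_rM/d\ge(2-a)\log_2\frac1\varepsilon$ minus a quantity independent of $\varepsilon$. Conversely, apply Theorem 3 with $B=\lceil(\frac{2-a}4+\frac1d)\log_2\frac1\varepsilon\rceil$. Its complexity is $o(\varepsilon^{-a})$, and the extra word contributes $\mathcal O(1/d)$ to the ratio. $\square$

For comparison, we record the precision that suffices for the original method.

**Proposition 1.** *Let Assumptions 1–3 hold. With a constant step size and a rounded estimator, the method of Ye et al. (2025) achieves expected accuracy $\varepsilon$ with*
$$M\le d\log_2\frac{Cnd\,\Gamma R}\varepsilon,\qquad Q=\mathcal O\Big(\Big(nd+\frac{d\sqrt n\,\widehat LR^2}\varepsilon\Big)\log\frac{2\Gamma R}\varepsilon\Big).$$

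On linear instances, this complexity is below $\varepsilon^{-a}$ for every $a>0$ once $\varepsilon$ is small. By Corollary 2, the size of the estimator can therefore be reduced by at most a factor $2+\mathcal O(1/d)$ as $\varepsilon\to0$. Even the weaker rate $1/\varepsilon$ requires about $\frac d4\log_2\frac1\varepsilon$ bits.

#### 3.2.2 Complexity Analysis for Non-Convex Objective

For non-convex objectives, the criterion is the Frank-Wolfe gap $\max_{x\in\mathcal X}\langle\nabla f(\hat x),\hat x-x\rangle$. On linear components, the non-convex bound of Ye et al. (2025), which uses $b=\sqrt d$, becomes $\mathcal O(\sqrt{nd}\,G^2R^2/\varepsilon^2)$ as $\varepsilon\to0$.

**Corollary 3.** *Theorem 1 also holds for the expected Frank-Wolfe gap. For $d\ge24$ and $b\le d/4$, attaining the preceding complexity on the box requires $M\ge\frac d{24}\log_2(nd)-\mathcal O(d)$.*

**Proof:** The gap of a linear function equals its suboptimality. Theorem 1(a) with $r=4$ then gives $2^{12M/d}\ge c\sqrt{nd}$. $\square$

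## 4. Main Proof

We state the lemmas and derive the theorems here. The lemmas and Proposition 1 are proved in the appendices.

### 4.1 Proof of Theorem 1

The first lemma shows that a Gaussian vector, conditioned on a short message, still has smooth one-dimensional projections in almost all directions.

**Lemma 1.** *Let $m\ge2(r+2)$, $q=m/(r+2)$, $w\sim\mathcal N(0,I_m)$, and $\vartheta\sim\mathcal N(0,I_m/m)$. Let $\psi_1,\dots,\psi_N\ge0$ be measurable functions that sum to one, and put $F_z(\zeta)=\mathbb E_w[\psi_z(w)\mathrm e^{\mathrm i\langle w,\zeta\rangle}]$. For every real $\xi\ne0$,*
$$\Big\|\sum_{z=1}^N|F_z(\xi\vartheta)|\Big\|_{L^q(\vartheta)}\le\min\big\{1,\;C_rN^{1/q}|\xi|^{-(r+2)}\big\}.$$

Because $q$ is proportional to the dimension, taking a maximum over all old buffer states will cost only a factor $N^{1/q}$.

We describe an update rule by the probabilities $\phi_{z,z'}$ of moving from state $z$ to state $z'$, as functions of the directions and the answers. We call the rule *regular* if these functions are bounded away from zero and are continuously differentiable in the answers, with bounded gradients.

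**Lemma 2.** *Let $r\ge4$, $m\ge2(r+2)$, $w\sim\mathcal N(0,I_m)$, and $\vartheta\sim\mathcal N(0,\tau^2I_m/m)$. For a regular rule with one scalar answer, put $g_{z,z'}(s)=\mathbb E_w\,\phi_{z,z'}(w,s+\langle w,\vartheta\rangle)$. Then*
$$\Big\|\max_z\sum_{z'}\frac{g'_{z,z'}(0)^2}{g_{z,z'}(0)}\Big\|_{L^2(\vartheta)}\le\frac{C_r}{\tau^2}\,N^{\frac{4(r+2)}{rm}}.$$

On the instance (2), the answers are $U_t^\top(h,\theta_i)$ for $i\in\mathcal S_t$, whatever the base points are. Given the seed and the instance, $(Z_t)$ is therefore a Markov chain. Let $K^t_{z,z'}(h,\theta)$ be its transition probabilities, where $\theta=(\theta_1,\dots,\theta_n)$.

**Lemma 3.** *Let $r,d,b$ be as in Theorem 1, and let $k\le d/r$. For a regular rule and every $h$,*
$$\mathbb E_\theta\max_z\sum_{z'}\frac{\|\nabla_hK^t_{z,z'}\|^2}{K^t_{z,z'}}\le C_r\min\{k,M+b\}\,2^{\beta_rM/d}\,\frac{b_t|\mathcal S_t|}{n\sigma^2}.$$

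**Proof of Theorem 1:** We first assume that all update rules are regular.

*Information in the trajectory.* The score of $(Z_1,\dots,Z_T)$ with respect to $h$ is
$$\Xi=\sum_t\nabla_h\log K^t_{Z_{t-1},Z_t}.$$
Its terms are martingale differences, because each row of $K^t$ sums to one. We apply Lemma 3, sum over $t$, and average over the seed. Since $\mathbb E\sum_tb_t|\mathcal S_t|\le Q$, we obtain for every $h$
$$\mathbb E\|\Xi\|^2\le\mathcal I:=C_r\min\{k,M+b\}\,2^{\beta_rM/d}\frac Q{n\sigma^2}.\tag{3}$$

*The box.* Put $\rho=R/(2\sqrt d)$ and $k=\lfloor d/r\rfloor$. Draw $h\sim\mathcal N(0,\alpha^2I_k)$ independently of $\theta$, with
$$\alpha=\min\Big\{\frac14\sqrt{k/\mathcal I},\ \frac\sigma{\sqrt k}\Big\}.$$
The suboptimality of $\hat x$ is at least
$$\mathcal L:=\sum_{j\le k}(\rho|h_j|+h_j\hat x_j),\qquad\text{and}\qquad0\le\mathcal L\le2\rho\|h\|_1.$$
Gaussian integration by parts gives $\mathbb E[h_j\hat x_j]=\alpha^2\mathbb E[\hat x_j\Xi_j]$. Using $|\hat x_j|\le\rho$ and (3), we get
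$$\mathbb E\mathcal L\ge\sqrt{2/\pi}\,\rho k\alpha-\rho\alpha^2\sqrt{k\mathcal I}\ge0.54\,\rho k\alpha.\tag{4}$$

We have $\mathbb E\|\nabla f\|^2\le2\sigma^2$, so the event $\|\nabla f\|>G$ has probability at most $1/200$. By Cauchy–Schwarz, this event contributes at most $2\rho k\alpha/\sqrt{200}\le0.15\,\rho k\alpha$ to $\mathbb E\mathcal L$. Its complement contributes at most $\varepsilon$, by the guarantee of the method. Hence $\varepsilon\ge\rho k\alpha/3$.

For a sufficiently small $c_r$, the condition $\varepsilon\le c_rGR$ rules out $\alpha=\sigma/\sqrt k$. Thus
$$\mathcal I\ge\frac{\rho^2k^3}{144\,\varepsilon^2}\ge c_r\frac{d^2R^2}{\varepsilon^2},$$
which gives (a).

*The $\ell_1$-ball.* Put $\rho=R/2$, $k=2$, and $h=(-G/2+h_0,\,-G/2-h_0)$, where
$$h_0\sim\mathcal N(0,\alpha^2),\qquad\alpha=\min\Big\{\frac1{4\sqrt{2\mathcal I}},\ \sigma\Big\}.$$
Let $\bar\theta$ be the mean of the $\theta_i$. By Markov's inequality, the event $2h_0^2+\|\bar\theta\|^2\le G^2/4$ fails with probability at most $1/200$. On this event, $\|\nabla f\|\le G$ and $\|\bar\theta\|_\infty\le G/2$. The suboptimality is then at least
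$$\mathcal L:=\rho|h_0|+h_0(\hat x_1-\hat x_2).$$
Here $|\hat x_1-\hat x_2|\le\rho$, and the score for $h_0$ has second moment at most $2\mathcal I$. The argument for the box, with a single coordinate, gives $\mathbb E\mathcal L\ge0.54\,\rho\alpha$ and then $\varepsilon\ge\rho\alpha/3$. Hence $\mathcal I\ge cR^2/\varepsilon^2$, which gives (b).

*General rules.* Replace each $\phi_{z,z'}(U,y)$ by
$$(1-\kappa)\,\mathbb E_\zeta\,\phi_{z,z'}(U,y+\kappa\zeta)+\kappa/N,$$
where $\zeta$ is standard Gaussian and $y$ lists one answer for each distinct pair of component and direction. The new rule is regular, and $\mathcal I$ does not depend on $\kappa$.

For each $U$, the new rule converges to the old one for Lebesgue-almost every $y$ as $\kappa\to0$. Under (2), $y$ has a density given almost every $U$. There are finitely many states and iterations, so the joint law of the instance, the seed, and the trajectory converges in total variation. Since $\mathcal L$ is dominated by an integrable function of $h$, the lower bounds on $\mathbb E\mathcal L$ pass to the limit. The steps that follow these bounds then apply to the original method. $\square$

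### 4.2 Proofs of Theorems 2 and 3

A *probe* is an iteration with one direction, one base point, and $\mathcal S_t=[n]$. It costs $2n$ queries.

Each real number stored below is a sum of at most $24d$ terms, and each term has conditional fourth moment $\mathcal O(\Gamma^4)$. We clip each term and round it to a fixed grid. Clipping a variable $Y$ at level $\Lambda$ changes it by at most $(\mathbb EY^4)^{1/2}/\Lambda$ in $L^2$. Consequently, for small $\mu$, the sum fits in one word, and each term is within
$$\eta:=(\varepsilon/R)(2+d\Gamma R/\varepsilon)^{-10}$$
of its ideal value in conditional $L^2$.

Put $g^*=\nabla f(x^*)$ and $D(x)=f(x)-f(x^*)-\langle g^*,x-x^*\rangle$. For $x\in\mathcal X$, convexity, smoothness, and optimality of $x^*$ give
$$\|\nabla f(x)-g^*\|^2\le2LD(x),\qquad D(x)\le\min\{f(x)-f(x^*),\,LR^2/2\}.\tag{5}$$

The next two lemmas learn a low-precision reference gradient and use it as a control variate, in the manner of Johnson and Zhang (2013). In both, $k\in[d]$ is a block size.

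**Lemma 4.** *Let $\varepsilon/R\le\delta\le G$ and $x\in\mathcal X$. With $d\log_2(G/\delta)+4d+k\ell$ bits and $\mathcal O(d^2\ell/k)$ probes, one can place in the buffer a vector $\hat g$ such that*
$$\|\hat g\|\le2G,\qquad\mathbb E\|\hat g-g^*\|^2\le7\delta^2+14LD(x).$$
*The vector itself occupies at most $d\log_2(G/\delta)+4d$ bits.*

**Lemma 5.** *Suppose that the buffer holds $\hat g$, with $\|\hat g\|\le2G$ and $\mathbb E\|\hat g-g^*\|^2\le V$. With $k+\ell$ additional bits, expected accuracy $\varepsilon'\ge\varepsilon$ can be reached in*
$$\mathcal O\Big(1+\frac{d^2}k\Big(\frac{LR^2}{\varepsilon'}+\frac{VR^2}{\varepsilon'^2}\Big)\Big)$$
*probes.*

**Proof of Theorem 2:** If $M\le6d$ or $\varepsilon>GR$, apply Lemma 5 with $\hat g=0$, $V=G^2$, and $k=\min\{d,\lfloor M/2\rfloor\}$.

Otherwise put $\delta=\max\{2^{6-M/d}G,\varepsilon/R\}$. We run $\mathcal O(\ell)$ stages with targets $\varepsilon'=2^j\varepsilon$. The first target is at least $LR^2$, and the targets are halved until they reach $\varepsilon$.

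By (5), each stage starts at a point $x$ with $\mathbb ED(x)\le2\varepsilon'$. Lemma 4 with $k=\lfloor d/\ell\rfloor$ uses $\mathcal O(d\ell^2)$ probes and gives $V=\mathcal O(\delta^2+L\varepsilon')$. Lemma 5 with $k=d$ then finishes the stage in
$$\mathcal O\big(1+dLR^2/\varepsilon'+d\delta^2R^2/\varepsilon'^2\big)$$
probes. The buffer never exceeds $d\log_2(G/\delta)+6d\le M$ bits. Summing over the stages proves the claim. $\square$

The control variate gains a factor $4$ per bit. To gain a factor $16$, we use the same bits twice, first for the gradient and then for a direction.

**Proof of Theorem 3:** Divide $[-3\sqrt B,3\sqrt B]$ into $2^B$ equal intervals, and extend the two outer intervals to infinity. For $u\sim\mathcal N(0,I_d)$, let $\bar u_j$ be the conditional mean of $u_j$ given its interval. The partition determines the sign of $u_j$, and we have
$$\mathbb E(u_j-\bar u_j)^2\le CB4^{-B},\qquad\mathbb E\,\bar u\bar u^\top\succeq I/2,\qquad\|\bar u\|^2\le H:=16dB.$$

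Run Lemma 4 with $k=1$ and $\delta=2^{-B}G$, and then make one more probe, with direction $u$. Overwrite the buffer with the $d$ intervals of $u$ and the number
$$y=\langle u,g^*\rangle-\langle u-\bar u,\hat g\rangle=\langle\bar u,g^*\rangle+\nu,\qquad\nu=\langle u-\bar u,\,g^*-\hat g\rangle.$$
Then $\mathbb E[\nu\mid\bar u]=0$ and $\mathbb E\nu^2\le V:=CB16^{-B}G^2$. Repeating the procedure from scratch produces independent pairs $(\bar u,y)$, at a cost of $\mathcal O(d^2\ell)$ probes each.

The output rule reads these pairs from the trajectory. Starting from $\bar g=0$, it runs
$$\bar g\leftarrow\bar g+\gamma\bar u(y-\langle\bar u,\bar g\rangle),\qquad\gamma=\frac1H\min\Big\{1,\frac{\varepsilon^2}{16R^2V}\Big\}.$$
The error $e=\bar g-g^*$ satisfies
$$\mathbb E\|e^+\|^2\le(1-\gamma/2)\,\mathbb E\|e\|^2+\gamma^2HV.$$
After $\mathcal O(\ell/\gamma)$ pairs, $\mathbb E\|e\|^2\le\varepsilon^2/(4R^2)$. By linearity and the same contraction, rounding the numbers $y$ adds at most $4\sqrt H\eta\le\varepsilon/(2R)$ in $L^2$.

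A minimizer of $\langle\bar g,\cdot\rangle$ over $\mathcal X$ has suboptimality at most $R\|\bar g-g^*\|$. Since $B\le\ell$, the query bound follows. $\square$

## 5. Conclusion

With fresh Gaussian directions, a finite estimator can reduce persistent variance by a factor $2^{\mathcal O(M/d)}$, but it cannot remove it. The guarantee of Ye et al. (2025) therefore requires $\Theta(d\log\frac1\varepsilon)$ bits, and their estimator is within a factor of about two of the smallest possible.

Two gaps remain. At intermediate precision, our bounds differ in the constant in the exponent or by polynomial factors in $d$. In addition, Theorem 3 relies on the unrestricted output rule of Definition 1. If the memory of that rule is also charged, Theorem 1 still holds, but we do not know whether its exponent remains sharp.

## Appendix A. Some Useful Lemmas

**Lemma 6 (Beckner 1975).** *Let $2\le q<\infty$, $1/q+1/q'=1$, and $\hat\varphi(\zeta)=\int_{\mathbb R^m}\varphi(w)\mathrm e^{\mathrm i\langle w,\zeta\rangle}dw$. Then*
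$$\|\hat\varphi\|_q\le(2\pi)^{m/q}\Big(\frac{q'^{1/q'}}{q^{1/q}}\Big)^{m/2}\|\varphi\|_{q'}.$$

The next lemma is a local form of an inequality of Glaeser (1963).

**Lemma 7.** *Let $r\ge4$, and let $g\in C^r(\mathbb R)$ be nonnegative. For all $s\in\mathbb R$ and $\lambda>0$,*
$$g'(s)^2\le C_r\,g(s)\Big(\lambda^{-3}\int_{s-\lambda}^{s+\lambda}g+\lambda^{r-2}\|g^{(r)}\|_\infty\Big).$$

**Proof:** By translation and scaling, we may take $s=0$ and $\lambda=1$. Let $\Phi$ denote the bracket. If $g(0)=0$, then $g'(0)=0$, so assume $g(0)>0$.

Let $P$ be the Taylor polynomial of $g$ at $0$ of degree $r-1$. Then $\|g-P\|_{C^2[-1,1]}\le C_r\Phi$, and hence $\|P\|_{L^1[-1,1]}\le C_r\Phi$. All norms on polynomials of degree less than $r$ are equivalent. Thus $g$ and $|g''|$ are at most $\Phi'=C_r\Phi$ on $[-1,1]$.

Nonnegativity now gives $t|g'(0)|\le g(0)+\Phi't^2/2$ for $0\le t\le1$. Take $t=\sqrt{g(0)/\Phi'}$. $\square$

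## Appendix B. Proofs of Section 4.1

### B.1 Proof of Lemma 1

Put $a_z=\mathbb E\psi_z(w)$. The bound $1$ follows from $|F_z|\le a_z$ and $\sum_za_z=1$.

Let $\varphi_z$ be $\psi_z$ times the standard Gaussian density, so that $F_z=\hat\varphi_z$. Since $\|\varphi_z\|_\infty\le(2\pi)^{-m/2}$ and $\|\varphi_z\|_1=a_z$, we have
$$\|\varphi_z\|_{q'}\le(2\pi)^{-m/(2q)}a_z^{1/q'}.$$
The density of $\xi\vartheta$ is at most $(m/(2\pi\xi^2))^{m/2}$. Lemma 6 therefore gives
$$\|F_z(\xi\vartheta)\|_{L^q(\vartheta)}\le\Big(\frac{m\,q'^{\,q/q'}}{q\,\xi^2}\Big)^{m/(2q)}a_z^{1/q'}\le\Big(\frac{\mathrm e(r+2)}{\xi^2}\Big)^{(r+2)/2}a_z^{1/q'}.$$
The last step uses $q'^{\,q/q'}=(1+\frac1{q-1})^{q-1}\le\mathrm e$ and $m/q=r+2$. Finally, Hölder's inequality gives $\sum_za_z^{1/q'}\le N^{1/q}$. $\square$

### B.2 Proof of Lemma 2

Rescaling the answer reduces the claim to $\tau=1$. Put $q=m/(r+2)\ge2$ and $Y_s=s+\langle w,\vartheta\rangle$. We split each message according to the integer part of the answer:
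$$g_{z,z',j}(s)=\mathbb E_w\big[\phi_{z,z'}(w,Y_s)\mathbf 1\{j\le Y_s<j+1\}\big],\qquad j\in\mathbb Z.$$
For $\vartheta\ne0$, this function of $s$ is nonnegative, continuous, and integrable.

*Smoothness.* Let $F_{z,z',y}(\zeta)=\mathbb E_w[\phi_{z,z'}(w,y)\mathrm e^{\mathrm i\langle w,\zeta\rangle}]$. Substituting $y=Y_s$ gives
$$\int_{\mathbb R}\mathrm e^{-\mathrm i\xi s}g_{z,z',j}(s)\,ds=\int_j^{j+1}\mathrm e^{-\mathrm i\xi y}F_{z,z',y}(\xi\vartheta)\,dy.$$
Define
$$X_{z,j}=\int_j^{j+1}\!\!\int_{\mathbb R}|\xi|^r\sum_{z'}|F_{z,z',y}(\xi\vartheta)|\,d\xi\,dy.$$
We apply Lemma 1 for each $y$, using its first bound when $|\xi|\le1$ and its second bound otherwise. Minkowski's inequality gives
$$\|X_{z,j}\|_{L^q(\vartheta)}\le C_rN^{1/q}.\tag{6}$$
In particular, all $X_{z,j}$ are finite almost surely. Fourier inversion then shows that $g_{z,z',j}\in C^r$ and
$$\sum_{z'}\|g^{(r)}_{z,z',j}\|_\infty\le X_{z,j}.$$

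*Fisher information.* Let $\pi_j=\mathbb P_w(|\langle w,\vartheta\rangle-j|\le3)$. For $|s|\le2$,
$$\sum_{z'}g_{z,z',j}(s)\le\pi_j,\qquad\text{and}\qquad\sum_j(1+|j|)^2\pi_j\le C(1+\|\vartheta\|^2).$$
Fix $\lambda\in(0,1]$, and apply Lemma 7 to $g_{z,z',j}$ with radius $\lambda/(1+|j|)$. Put $X_z=\sum_j(1+|j|)^{-2}X_{z,j}$, and read $0/0$ as $0$. Since $r\ge4$, we obtain for $|s|\le1$
$$\sum_{z',j}\frac{g'_{z,z',j}(s)^2}{g_{z,z',j}(s)}\le\Phi_z:=C_r\big(\lambda^{-2}(1+\|\vartheta\|^2)+\lambda^{r-2}X_z\big).$$
It follows that $|g'_{z,z',j}(s)|\le\sqrt{\Phi_z\pi_j}$, which is summable in $j$. Thus $g_{z,z'}=\sum_jg_{z,z',j}$ can be differentiated term by term. Cauchy–Schwarz then gives
$$\sum_{z'}\frac{g'_{z,z'}(0)^2}{g_{z,z'}(0)}\le\Phi_z.$$

*The maximum over states.* By (6),
$$\big\|\max_zX_z\big\|_{L^2}\le\Big(\sum_z\mathbb EX_z^q\Big)^{1/q}\le C_rN^{2/q}.$$
Also $\|1+\|\vartheta\|^2\|_{L^2}\le C$. Choosing $\lambda=N^{-2/(qr)}$ yields $\|\max_z\Phi_z\|_{L^2}\le C_rN^{4/(qr)}$, as claimed. $\square$

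### B.3 Proof of Lemma 3

Split $U_t$ into its first $k$ rows $A$ and its remaining rows $W$. For $s\in\mathbb R^{b_t}$, put
$$g_{z,z'}(s)=\mathbb E_W\,\phi_{z,z'}\big(U_t,\,(s+A^\top h+W^\top\theta_i)_{i\in\mathcal S_t}\big).$$
Then
$$K^t_{z,z'}=\mathbb E_A\,g_{z,z'}(0),\qquad\nabla_hK^t_{z,z'}=\mathbb E_A[A\nabla g_{z,z'}(0)].$$
For a unit vector $o\in\mathbb R^{b_t}$, define
$$J_o=\max_z\sum_{z'}\frac{\langle o,\nabla g_{z,z'}(0)\rangle^2}{g_{z,z'}(0)}.$$
We first show that, for every fixed $A$ and $o$,
$$\|J_o\|_{L^2(\theta)}\le\Lambda:=C_r\,2^{\beta_rM/d}\frac{|\mathcal S_t|}{n\sigma^2}.\tag{7}$$

*Reduction to one scalar answer.* Complete $o$ to an orthogonal matrix $(o,O')$. Then $w=Wo$ and $W'=WO'$ are independent and standard Gaussian. Let $P$ be the orthogonal projection of $\mathbb R^{d-k}$ onto the complement of the range of $W'$. Almost surely, its rank is
$$m=d-k-b_t+1\ge d(1-2/r)\ge2(r+2).$$
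The function $(x,y)\mapsto x^2/y$ is convex for $y>0$. By Jensen's and Minkowski's inequalities, it suffices to prove (7) with $W'$ and $(I-P)w$ fixed, so that $g_{z,z'}$ averages only over $Pw$.

Put
$$\vartheta=\frac1{|\mathcal S_t|}\sum_{i\in\mathcal S_t}P\theta_i.$$
This Gaussian vector is independent of $(\theta_i-\vartheta)_{i\in\mathcal S_t}$, so we also condition on those differences. Then $W'^\top\theta_i=W'^\top(\theta_i-\vartheta)$ is fixed. For a scalar shift $s$ along $o$,
$$s+\langle w,\theta_i\rangle=\big(s+\langle Pw,\vartheta\rangle\big)+\langle w,\theta_i-\vartheta\rangle.$$
The update is therefore a fixed regular rule applied to $Pw$ and the single answer $s+\langle Pw,\vartheta\rangle$. Lemma 2 applies with
$$\tau^2=\frac{mn\sigma^2}{d|\mathcal S_t|}\ge\frac{n\sigma^2}{2|\mathcal S_t|}.$$
Since $4(r+2)/(rm)\le\beta_r/d$, this proves (7).

*The factor $k$.* Let $a_j$ be the $j$th row of $A$. For every $z$, Cauchy–Schwarz gives
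$$\sum_{z'}\frac{(\partial_{h_j}K^t_{z,z'})^2}{K^t_{z,z'}}\le\mathbb E_A\big[\|a_j\|^2J_{a_j/\|a_j\|}\big].$$
By (7), the right side has expectation at most $b_t\Lambda$ over $\theta$. Summing over $j$ gives the bound $kb_t\Lambda$.

*The factor $M+b$.* Fix $\theta$ and $z$. Let $v_{z'}$ be a unit vector parallel to $\nabla_hK^t_{z,z'}$. These vectors do not depend on $A$. Let $J$ be the sum of $J_o$ over the standard basis of $\mathbb R^{b_t}$. Cauchy–Schwarz gives
$$\sum_{z'}\frac{\|\nabla_hK^t_{z,z'}\|^2}{K^t_{z,z'}}\le\mathbb E_A\sum_{z'}\|A^\top v_{z'}\|^2\frac{\|\nabla g_{z,z'}(0)\|^2}{g_{z,z'}(0)}\le\mathbb E_A\Big[J\max_{z'}\|A^\top v_{z'}\|^2\Big].$$
The maximum is over $2^M$ chi-square variables with $b_t$ degrees of freedom. By Gaussian concentration and a union bound, its $L^2$ norm is at most $C(M+b)$.

The last expression is thus at most $C(M+b)(\mathbb E_AJ^2)^{1/2}$, which does not depend on $z$. By (7), its expectation over $\theta$ is at most $C(M+b)b_t\Lambda$. $\square$

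## Appendix C. Proofs of the Upper Bounds

### C.1 Proof of Lemma 4

We keep $\hat g$ in the set of points of $(\delta/\sqrt d)\mathbb Z^d$ with norm at most $2G$. A volume comparison shows that there are at most $(11G/\delta)^d$ such points.

Start from $\hat g=0$. In each round, the seed selects a uniformly random set of $k$ coordinates. For each selected $j$, we use one word to average $u_j\langle u,\nabla f(x)-\hat g\rangle$ over $24d$ probes. We add these averages to $\hat g$ and round to the lattice. If the result has norm above $2G$, we reset it to $0$, which decreases its distance to $g^*$.

Put $e=\hat g-g^*$ and $\Delta=\nabla f(x)-g^*$. Each ideal term has mean $(\Delta-e)_j$ and variance at most $2\|\Delta-e\|^2$. The two rounding errors total at most $\delta/\sqrt d$ per selected coordinate in $L^2$. Hence
$$\mathbb E\|e^+\|^2\le\Big(1-\frac k{2d}\Big)\|e\|^2+\frac kd\Big(\frac72\|\Delta\|^2+3\delta^2\Big).$$
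After $\lceil(4d/k)\ln(G/\delta)\rceil$ rounds, $\mathbb E\|e\|^2\le7\delta^2+7\|\Delta\|^2$. Now apply (5). $\square$

### C.2 Proof of Lemma 5

At each step, the seed selects a uniformly random set $\mathcal J$ of $k$ coordinates. We probe at $x_t$ and store $y=\langle u,\nabla f(x_t)-\hat g\rangle$ together with the signs of $u_j$ for $j\in\mathcal J$. The next iterate is the projection of $x_t-\gamma v_t$ onto $\mathcal X$, where
$$v_t=\hat g+\sqrt{\frac\pi2}\,\frac dk\,y\sum_{j\in\mathcal J}\operatorname{sign}(u_j)\,\mathbf e_j$$
and $\mathbf e_j$ is the $j$th coordinate vector.

Put $\omega=2d^2/k$. Before rounding, $v_t$ is unbiased for $\nabla f(x_t)$ and has variance at most $\omega\|\nabla f(x_t)-\hat g\|^2$. Rounding changes it by at most $\sqrt\omega\,\eta$ in $L^2$.

Let $\gamma\le1/(8\omega L)$. Convexity, smoothness, and the projection inequality give
$$f(x_{t+1})-f(x^*)\le\frac{\|x_t-x^*\|^2-\|x_{t+1}-x^*\|^2}{2\gamma}+\langle\nabla f(x_t)-v_t,\,x_{t+1}-x^*\rangle-\frac{\|x_{t+1}-x_t\|^2}{4\gamma}.$$
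By unbiasedness, Young's inequality, and (5), the last two terms have total expectation at most
$$\tfrac12\mathbb ED(x_t)+2\gamma\omega V+R\sqrt\omega\,\eta.$$
We sum over $t$ and use (5) again. The average $\bar x$ of $x_1,\dots,x_T$ satisfies
$$\mathbb Ef(\bar x)-f(x^*)\le\frac{2R^2}{\gamma T}+4\gamma\omega V+2R\sqrt\omega\,\eta.$$
The last term is at most $\varepsilon/2$. It suffices to take
$$\gamma=\min\Big\{\frac1{8\omega L},\frac{\varepsilon'}{16\omega V},\frac{R^2}{\varepsilon'}\Big\},\qquad T=\Big\lceil\frac{8R^2}{\gamma\varepsilon'}\Big\rceil.\qquad\square$$

### C.3 Proof of Proposition 1

Take $p=1/n$, one direction, minibatches of size one, and a constant step size $\gamma$. Put $e_t=g_t-\nabla f(x_t)$ and $\kappa=1/(4n(d+2))$. For small $\mu$ and any value of $g_t$, Lemma 3 of Ye et al. (2025) shows that one unrounded update satisfies
$$\mathbb E\|e_{t+1}\|^2\le(1-\kappa)\|e_t\|^2+Cd\widehat L^2R^2\gamma^2.$$

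At initialization and after every update, project the estimator onto the ball of radius $\Gamma$ and round it to $(\delta/\sqrt d)\mathbb Z^d$. The projection does not increase the error, and the rounding adds at most $\delta$. Young's inequality yields
$$\mathbb E\|e_t\|^2\le(1-\kappa/2)^t(2\Gamma+\delta)^2+Cnd^2\widehat L^2R^2\gamma^2+6\delta^2/\kappa^2.$$
The Frank-Wolfe step satisfies
$$f(x_{t+1})-f(x^*)\le(1-\gamma)(f(x_t)-f(x^*))+\gamma R\|e_t\|+L\gamma^2R^2/2.$$

Choose
$$\delta=\frac{c\kappa\varepsilon}R,\qquad\gamma=\min\Big\{\frac12,\frac{c\,\varepsilon}{d\sqrt n\,\widehat LR^2}\Big\}.$$
Then $\mathcal O\big((\kappa^{-1}+\gamma^{-1})\log(2\Gamma R/\varepsilon)\big)$ iterations suffice, and each costs $\mathcal O(1)$ queries in expectation. By a volume comparison, the estimator takes at most $(C\Gamma/\delta)^d$ values. $\square$
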